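# Characteristic sets and coin tosses: a short proof that planar languages are learnable

Claude

*Autonomous unpublished manuscript*

**Abstract** Clark, Costa Florêncio and Watkins showed that languages defined by hyperplanes in the feature space of a string kernel are efficiently learnable from positive data, both in the PAC sense and in the limit. We give a short, self-contained proof of both statements from one property of spans. The PAC bound is obtained by holding out examples at random and estimating the probability of a single event in two ways. This requires no VC theory, compression theorem, concentration inequality or union bound, and it gives a smaller sample size than the original.

**Keywords** Grammatical inference · String kernels · PAC learning

## 1 Introduction

In grammatical inference a learner sees some strings of an unknown language and must describe the rest. Whether this can be done efficiently depends on how languages are represented. Clark et al. (2011) proposed mapping strings into a Hilbert space and taking as languages the preimages of finite-dimensional affine subspaces. These *planar* languages include some that are not context-free.

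Their main result is that a natural algorithm, SPAN, learns the planar languages of any polynomially evaluable kernel efficiently from positive data. It has two parts: PAC learnability (their Theorem 11) and polynomial identification in the limit (their Theorem 12). For a target of rank $r$, error $\epsilon$, confidence $1-\delta$ and any $0<\beta<1$, the first part comes with the sufficient sample size

$$
m\ \ge\ \frac1{1-\beta}\left(\frac1\epsilon\ln\frac1\delta+(r+1)+\frac{r+1}{\epsilon}\ln\frac1{\beta\epsilon}\right). \tag{1}
$$

We prove both parts, including (1) and the running time, from elementary linear algebra and probability.

### 1.1 Techniques

Suppose that each string over $\{a,b\}$ is mapped to its pair of letter counts. The strings $ab$ and $aabb$ span the line on which the two counts agree. Any sample from the corresponding language that includes these two strings spans the same line, whatever else it contains.

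We use this observation twice. Applied to a basis of the *target*, it gives identification in the limit. Applied to a basis of the *sample*, it shows that the hypothesis often survives when a large random part of the sample is held out. But an inaccurate hypothesis rarely accepts a large set of held-out examples, so inaccurate hypotheses must be rare.

### 1.2 Previous work

Clark et al. (2011) derive PAC learnability from VC theory and quote (1) from the compression theorem of Floyd and Warmuth (1995). The shortest direct argument we know for a comparable bound is Lemma 2.3 of Grewal et al. (2023), which follows the growth of the span and applies a Chernoff bound. The arguments closest to ours are those of Bousquet et al. (2020) and Berger (2025). We compare them in Sect. 5.1.

Our contribution is the simpler probabilistic argument. The identification proof streamlines the basis argument of Clark et al. (2006, 2011), and we claim no new idea for it.

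### 1.3 Outline

Section 2 fixes notation and Sect. 3 gives the linear algebra. Section 4 proves the two learnability theorems, and Sect. 5 relates the proof to earlier ones.

## 2 Preliminaries

We write $\Sigma^*$ for the set of strings over a finite alphabet $\Sigma$, and $|w|$ for the length of $w$. A finite set of strings $S$ has cardinality $|S|$ and size $\|S\|=\sum_{w\in S}|w|$.

### 2.1 Kernels

Fix a kernel $\kappa(u,v)=\langle\phi(u),\phi(v)\rangle$, where $\phi$ maps $\Sigma^*$ into a real Hilbert space of any dimension. We assume that $\kappa$ is *polynomially evaluable*: $\kappa(u,v)$ can be computed in time polynomial in $|u|+|v|$. As in Clark et al. (2011), arithmetic is exact. We count bit operations for rational-valued kernels, and arithmetic operations for real-valued ones.

We add a constant coordinate to the feature map:

$$
\psi(w)=(1,\phi(w)),\qquad \langle\psi(u),\psi(v)\rangle=1+\kappa(u,v).
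$$

## 3 Representations

**Definition 1** A finite set $S\subseteq\Sigma^*$ *represents* the language

$$
L_\kappa(S)=\{w\in\Sigma^*\mid \psi(w)\in\operatorname{span}\psi(S)\}.
$$

Such a language is *$\kappa$-planar*. Its *rank* is the least cardinality of a set representing it.

The constant coordinate forces the coefficients of the linear combination to sum to one, so this agrees with the original definition by affine combinations of $\phi(S)$. Clearly $S\subseteq L_\kappa(S)$, and for finite sets $A,B$,

$$
A\subseteq L_\kappa(B)\ \Longrightarrow\ \operatorname{span}\psi(A)\subseteq\operatorname{span}\psi(B)\ \Longrightarrow\ L_\kappa(A)\subseteq L_\kappa(B). \tag{2}
$$

**Proposition 2** *If $W$ is finite and $C\subseteq W\subseteq L_\kappa(C)$, then $L_\kappa(W)=L_\kappa(C)$.*

*Proof* Apply (2) to $W\subseteq L_\kappa(C)$ and to $C\subseteq L_\kappa(W)$. □

The next fact is standard and is needed only for the running time.

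**Proposition 3** *If the vectors $\psi(u)$, $u\in U$, are linearly independent, then whether $w\in L_\kappa(U)$ can be decided in time polynomial in $|U|$ and the greatest length of a string in $U\cup\{w\}$.*

*Proof* List the strings of $U$ followed by $w$, and form the Gram matrix $G=(1+\kappa(x,y))_{x,y}$ of their images under $\psi$. These images are dependent exactly when $w\in L_\kappa(U)$. It therefore suffices to test whether $G$ is singular, which Gaussian elimination does in $O((|U|+1)^3)$ arithmetic operations.

In the rational case we also bound the numbers that arise, following Edmonds (1967). First clear denominators. The proper leading principal minors are nonzero by independence, so no row exchanges are needed. After $j$ steps, each entry of the remaining block is a minor of order $j+1$ divided by the leading minor of order $j$, because the row operations preserve both determinants and make both submatrices triangular. A minor of order $k$ with integer entries bounded by $B$ has absolute value at most $k!\,B^k$. Thus all entries, kept in lowest terms, have polynomially many bits. □

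## 4 Learnability

The learner stores exactly those strings that its current hypothesis rejects.

**Algorithm 1** SPAN (Clark et al. 2011)

```
U ← ∅
for each input string w:
    if w ∉ L_κ(U), add w to U
    output U
```

**Proposition 4** *Let the input strings belong to a $\kappa$-planar language $L$ of rank $r$. At every stage, if $W$ is the set of strings read so far, then*

$$
U\subseteq W\subseteq L_\kappa(U)=L_\kappa(W)\subseteq L\qquad\text{and}\qquad |U|\le r .
$$

*Moreover, the vectors $\psi(u)$, $u\in U$, are linearly independent.*

*Proof* Each string is accepted or stored, and $U$ only grows, so $U\subseteq W\subseteq L_\kappa(U)$. Proposition 2 gives the equality, and (2) gives the last inclusion. Each stored vector lies outside the span of its predecessors, so the stored vectors are independent. They all lie in the span of the $r$ vectors defining $L$, so there are at most $r$ of them. □

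### 4.1 PAC learnability

**Definition 5** Given a distribution $D$ supported on the target $L$, the *error* of a hypothesis $L'\subseteq L$ is $\operatorname{err}(L')=D(L\setminus L')$.

Theorem 11 of Clark et al. (2011) prints this difference in the opposite order, which would make it empty. We prove the intended statement.

**Theorem 6** *Let $L$ be $\kappa$-planar of rank $r$, and let $w_1,\dots,w_m$ be drawn independently from any distribution $D$ supported on $L$. In time polynomial in the size of this input, SPAN returns a representation of a language $\hat L\subseteq L$. For all $0<\epsilon\le1$ and $0<\beta<1$,*

$$
\Pr[\operatorname{err}(\hat L)\ge\epsilon]\ \le\ \beta^{-r}\bigl(1-(1-\beta)\epsilon\bigr)^m. \tag{3}
$$

*In particular, for $0<\delta<1$, we have $\operatorname{err}(\hat L)<\epsilon$ with probability at least $1-\delta$ whenever*

$$
m\ \ge\ \frac1{1-\beta}\left(\frac1\epsilon\ln\frac1\delta+\frac r\epsilon\ln\frac1\beta\right). \tag{4}
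$$

*Proof* Propositions 3 and 4 give the running time and the inclusion.

For the analysis only, toss an independent coin for each of the $m$ positions, keeping the position with probability $\beta$ and holding it out otherwise. Let $T$ be the set of held-out positions and $V=\{w_i\mid i\notin T\}$. Let $M$ be the event that

> $L_\kappa(V)$ has error at least $\epsilon$, yet contains every held-out string.

*Fix the sample*, and suppose that $\operatorname{err}(\hat L)\ge\epsilon$. With probability at least $\beta^r$, the coins keep all of the at most $r$ positions at which SPAN stored a string. In that case $U\subseteq V\subseteq L_\kappa(U)$, so $L_\kappa(V)=\hat L$ by Proposition 2. Since $\hat L$ contains the whole sample, $M$ occurs.

*Fix instead the coins and the kept strings.* Now $L_\kappa(V)$ is fixed, while the held-out strings are still independent draws from $D$. So $M$ has conditional probability at most $(1-\epsilon)^{|T|}$.

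Averaging each estimate gives

$$
\beta^r\,\Pr[\operatorname{err}(\hat L)\ge\epsilon]\ \le\ \Pr[M]\ \le\ \mathbb E\bigl[(1-\epsilon)^{|T|}\bigr]=\bigl(\beta+(1-\beta)(1-\epsilon)\bigr)^m,
$$

which is (3). The right side of (3) is at most $\beta^{-r}e^{-(1-\beta)\epsilon m}$, and under (4) this is at most $\delta$. □

For every $\beta$, the bound (4) is no larger than (1), term by term. Taking $\beta=1/2$ shows that the polynomial $p(r,1/\epsilon,1/\delta)=2(r+1/\delta)/\epsilon$ suffices. When $\epsilon>1$ or $\delta\ge1$ there is nothing to prove.

The proof also covers labelled data from an arbitrary distribution on $\Sigma^*$. Run SPAN on the positive examples, let $V$ be the set of kept positive examples, and in $M$ ask only that the held-out positive examples lie in $L_\kappa(V)$. Each held-out draw must then avoid $L\setminus L_\kappa(V)$, and both estimates are unchanged.

### 4.2 Identification in the limit

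**Definition 7** A learner *identifies $L$ in the limit* if, on every infinite sequence listing exactly the strings of $L$, its output is eventually a fixed representation of $L$ (Gold 1967). A set $C\subseteq L$ is *characteristic* if the output represents $L$ whenever the strings read lie in $L$ and include $C$. A *prediction error* occurs when the next string lies outside the current hypothesis.

Efficiency is measured by the number of prediction errors and the update time (Yokomori 1991), or by the running time and the size of a characteristic set (de la Higuera 1997). We bound all of these.

**Theorem 8** *SPAN identifies the $\kappa$-planar languages in the limit with polynomial time and data. More precisely, on data from a target $L$ of rank $r$:*

1. *It makes at most $r$ prediction errors and at most $r$ changes of hypothesis.*
2. *Each update takes time polynomial in $r$ and the greatest length of a string read.*
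3. *Every representation $S$ of $L$ contains a characteristic set $C$ with $|C|\le r$. In particular $\|C\|\le\|S\|$.*

*Proof* Prediction errors and changes of hypothesis occur exactly when $U$ grows, and $|U|\le r$. This gives the first claim, and Proposition 3 gives the second.

Let $C$ be the output of SPAN on $S$, listed in any order. By Proposition 4 we have $C\subseteq S$, $|C|\le r$ and $L_\kappa(C)=L$. Once the set $W$ of strings read includes $C$, we have $C\subseteq W\subseteq L_\kappa(C)$. Propositions 4 and 2 then give $L_\kappa(U)=L_\kappa(W)=L$, so $C$ is characteristic. Every listing of $L$ eventually includes $C$, and after that no string is rejected, so $U$ stays fixed. □

The further properties noted by Clark et al. are immediate. SPAN is *consistent* because $W\subseteq L_\kappa(U)$, *monotone increasing* because $U$ only grows, and *incremental* because an update uses only $U$ and the new string.

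## 5 Discussion

Both theorems rest on Proposition 2. In Theorem 8 a characteristic set for the target eventually arrives. In Theorem 6 a characteristic set for the hypothesis survives the coin tosses, and the parameter $\beta$ is just the bias of the coin.

### 5.1 Related work

SPAN is an instance of the closure algorithm, and bounding its mistakes by the length of a chain is classical (see Helmbold et al. 1992). A mistake bound and Markov's inequality quickly give a sample size of order $r/(\epsilon\delta)$, but this falls short of the logarithmic dependence on $1/\delta$ in (1). Sample sizes of order $(r+\ln(1/\delta))/\epsilon$ are also known. The three most elementary routes we know are the following.

Grewal et al. (2023), working over $\mathbb F_2$, define an indicator for each step, recording that the span either grows or is already accurate. They then apply a Chernoff bound to the sum. The indicators are dependent, so a complete account needs a domination or martingale step as well as the tail estimate. Our proof does not follow the sequence of hypotheses and needs neither.

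Bousquet et al. (2020) treat *stable* compression schemes, and Proposition 2 is an instance of their stability property. They too test a hypothesis on examples whose removal leaves it unchanged. To arrange this they divide the sample into $2r$ nearly equal blocks and take a union bound over the $\binom{2r}{r}$ choices of half the blocks (see also Hanneke and Kontorovich 2021). Independent coins remove the block construction, the rounding and the union bound. The stated bounds of both Grewal et al. and Bousquet et al. have coefficient $2$ on $\epsilon^{-1}\ln(1/\delta)$, so neither implies (1) when $\beta<1/2$ and $\delta$ is small.

Berger (2025) obtains the failure bound $\binom mr\binom jr^{-1}(1-\epsilon)^{m-j}$ for each $r\le j\le m$. His proof uses a reduction to unique compression sets, a symmetry count and a union bound. His bound is at least as sharp as (3), which can be recovered from it by averaging over a binomially distributed $j$. Thus we claim a simpler proof of (3), and not a new inequality.

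Finally, the idea of thinning a sample at random while a small defining set survives is familiar in computational geometry (Clarkson and Shor 1989; Chazelle and Friedman 1990), and we borrow it from there.

## 6 Conclusion

A hypothesis of SPAN is determined by at most $r$ examples, and is unchanged by adding or removing other examples that it accepts. This fact gives identification in the limit directly, and one random split of the sample turns it into the PAC bound.
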